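# The Reach of a Single Voice in the Spiral of Silence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aranda, Díaz, Gaona and Valencia added the Spiral of Silence to DeGroot averaging and gave an example in which two vocal agents win over six others. We determine how far this effect can go in their memoryless model. Consider symmetric networks with positive weights at least $\beta$, self-weights at least $1/2$, a common tolerance radius $\tau\le 1/10$ and majority threshold $1/2$. One agent starts at opinion $1$ and all others at most at $0.7$. For all sufficiently small $\beta$, the largest such network in which half of the agents can reach opinion $0.9$ has $\exp(\Theta(1/(\beta\tau)))$ agents.

The lower bound is a construction in which we choose the network, the initial opinions and the initially silent agents. The upper bound follows from an exponential-moment inequality. It holds for every reversible network with self-weights bounded below, for all thresholds and all initial states. In the memory-based model no such bound exists: for $\tau<1/8$ and threshold $1/2$, five added agents can convert a unanimous connected symmetric network of any size.

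## 1 Introduction

In the DeGroot model [5], agents repeatedly average the opinions of their contacts. On a connected network with symmetric weights and positive self-weights, they converge to the mean of the initial opinions. One agent among $n$ therefore moves the outcome by at most $1/n$. This vanishing of individual influence underlies the wisdom of crowds [7].

The *Spiral of Silence* [9] breaks the symmetry, because people who feel outnumbered stop speaking but go on listening. Aranda, Díaz, Gaona and Valencia [2] formalize it in two ways. In *memoryless* models ($\mathrm{SOM}^-$), silent agents are ignored. In *memory-based* models ($\mathrm{SOM}^+$), their last public opinions keep circulating.

Section 4.1 of [2] shows by simulation that a vocal minority can prevail in $\mathrm{SOM}^-$. That minority is a quarter of the population, occupies the centre of the network, and is far more tolerant than everyone else. We ask how small it can be when ties are symmetric and all agents have the same tolerance and threshold.

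The answer depends on the tolerance $\tau$ and on the least positive weight $\beta$, called $I_{min}$ in [2]. Roughly, each doubling of a dissenter's audience forces her opinion to concede an amount of order $\beta\tau$, and this much suffices.

*Contributions.*

1. For $\mathrm{SOM}^-$ on reversible networks with self-weights at least $\sigma$, we show that an exponential moment of the opinions grows by at most a factor depending on $\sigma$. This limits the power of every minority, uniformly in time and network size.
2. For $\tau\le1/10$ and small $\beta$, we construct symmetric networks with $\exp(\Omega(1/(\beta\tau)))$ agents in which, from a suitable initial state, one dissenter converts 99% of the population. This matches the upper bound in both parameters. It covers the values $\tau=0.1$ and threshold $0.5$ used in the large simulations of [2].
3. We show by a short example that the upper bound fails in $\mathrm{SOM}^+$.

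Section 2 recalls the models, Section 3 states the results, and Section 4 describes the construction. Section 5 discusses related work. Full proofs are in the Appendix.

## 2 Opinion Models

### 2.1 The Influence Graph

Agent $i\in\{1,\dots,n\}$ gives weight $a_{ij}\ge0$ to agent $j$, with $\sum_j a_{ij}=1$. This weight is $I_{ji}$ in [2]. The neighbours of $i$ are $N_i=\{j\ne i:a_{ij}>0\}$.

**Definition 1 (Reversibility).** The graph is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$, for some positive probability vector $\pi$. It is *symmetric* if this holds with $\pi$ uniform.

For example, uniform averaging on any undirected graph is reversible. On a connected reversible graph with positive self-weights, $\pi_i$ is the share of agent $i$ in the DeGroot consensus.

### 2.2 Spiral of Silence Models

At time $t$, agent $i$ has an opinion $x_i(t)\in[0,1]$ and either speaks ($s_i(t)=1$) or is silent ($s_i(t)=0$). It has a tolerance radius $\tau_i$ and a majority threshold $\mathcal M_i$, both in $[0,1]$. We say that $i$ *hears* its speaking neighbours. It is *near* an opinion $y$ if $|x_i(t)-y|\le\tau_i$.

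**Definition 2 ($\mathrm{SOM}^-$ [2]).** The initial opinions and the initial set of speakers are arbitrary. Opinions evolve by
$$x_i(t+1)=x_i(t)+\sum_{j\in N_i}a_{ij}s_j(t)\,\bigl(x_j(t)-x_i(t)\bigr).$$
Agent $i$ speaks at time $t+1$ if and only if, at time $t$, it is near at least a fraction $\mathcal M_i$ of the agents it hears. In particular, it speaks if it heard nobody.

**Definition 3 ($\mathrm{SOM}^+$ [2]).** Everybody speaks at time $0$. The *public opinion* of an agent is the opinion it held when it last spoke. Both rules of Definition 2 are applied to the public opinions of all neighbours, silent or not.

## 3 Results on Vocal Minorities

### 3.1 A Limit on Minority Influence in $\mathrm{SOM}^-$

**Theorem 1 (Exponential Moments).** Let $0<\sigma\le1/2$ and $C_\sigma=2(32/\sigma^2)^{1+1/\sigma}$. Consider an $\mathrm{SOM}^-$ model on a reversible graph. Suppose that all positive weights are at least $\beta>0$, all self-weights are at least $\sigma$, and all tolerance radii are at least $\tau>0$. Then, for $\lambda=C_\sigma/(\beta\tau)$ and every $t$,
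$$\sum_i\pi_ie^{\lambda x_i(t)}\le C_\sigma\sum_i\pi_ie^{\lambda x_i(0)}.$$

The proof rests on three observations.

- (a) Averaging among speakers cannot increase their share of the sum.
- (b) A silent agent has just heard a distant opinion, so its term is much smaller than the average of the terms that entered its update.
- (c) When that agent speaks again, the larger terms have either been dissipated already or are partly dissipated by its return. This loss pays for the returning term.

**Corollary 1.** In the setting of Theorem 1, suppose that the agents starting above $a$ have total $\pi$-weight at most $p>0$. If at some time agents of total weight at least $1/2$ hold opinions at least $y$, then
$$y\le\max\Bigl\{a,\ 1-\frac{\beta\tau}{C_\sigma}\ln\frac1p\Bigr\}+\beta\tau.$$

### 3.2 A Single Dissenter in $\mathrm{SOM}^-$

**Theorem 2 (Single Dissenter).** There are absolute constants $w,C>0$ with the following property. Let $0<\beta\le w$, $0<\tau\le1/10$, $\mu=\min\{\beta,\tau\}$ and $N\ge2$. Suppose that
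$$\Delta:=C\min\bigl\{\mu\ln N,\ \ \mu\ln(1/\mu)+\beta\tau\ln N\bigr\}\le\tfrac1{20}.$$
Then there is an $\mathrm{SOM}^-$ model on a connected symmetric graph with $n\ge N$ agents such that:

1. all positive weights are at least $\beta$, and all self-weights are at least $1/2$;
2. every agent has tolerance radius $\tau$ and majority threshold $1/2$;
3. one agent starts at $1$, and all others start in $[0,7\tau]$;
4. at least 99% of the agents eventually speak forever and converge to a common opinion that is at least $1-\Delta$.

If $\Delta$ is replaced throughout by $C\mu\ln N$, the graph can be taken to have degrees bounded by an absolute constant and all edge weights in $\{\beta,w\}$.

Without silence, the same network would agree on a value of at most $7\tau+1/n$.

**Corollary 2 (Reach of a Single Voice).** Consider symmetric $\mathrm{SOM}^-$ models satisfying items 1 and 2, in which one agent starts at $1$ and all others at most at $0.7$. Let $n^*(\beta,\tau)$ be the largest size of such a model in which, at some time, at least half of the agents hold opinions at least $0.9$. There are absolute constants $c,\beta_*>0$ such that, for all $0<\beta\le\beta_*$ and $0<\tau\le1/10$,
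$$\frac{c}{\beta\tau}\le\ln n^*(\beta,\tau)\le\frac{2^{22}}{\beta\tau}.$$

*Remark 1.* Hubs and unequal edge weights are not needed for exponential reach. Taking $\beta=w$ in the last sentence of Theorem 2 gives bounded-degree graphs with equal edge weights and $\exp(\Omega(1/\tau))$ agents as $\tau\to0$. By Corollary 1, this order is optimal for such graphs.

*Remark 2.* In the construction most agents start silent, and they are also the silent agents at time $1$. The agents outside the 99% are not converted, so we do not claim full consensus. The constants are very large, and the results concern orders of growth.

### 3.3 Unbounded Influence in $\mathrm{SOM}^+$

A stubborn agent takes over any connected DeGroot network (see, e.g., [1, Lemma 2.2]). With memory, five ordinary agents can imitate one.

**Proposition 1.** Let $0<\tau<1/8$. Let $G$ be a connected symmetric graph with at least two agents, all starting at $0$, whose edge weights and self-weights are at least $\beta$. Add a five-agent clique with edge weights $1/10$ and initial opinions $0,\frac14,\frac12,\frac34,1$. Join its last agent to any agent of $G$ by an edge of weight $\beta\tau$, taken from their self-weights. In $\mathrm{SOM}^+$ with common tolerance $\tau$ and threshold $1/2$, all opinions in $G$ converge to $1$.

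The parameters do not depend on the size of $G$, so Corollary 1 has no analogue with memory.

## 4 Constructing the Network

A silent agent can be persuaded at no cost to the speaker, since it does not pull back. We therefore keep each generation of a tree silent until it almost agrees with the previous one.

Fix $K=10^4$, $w=K^{-3}$ and $m=3.5\tau$. Edges are undirected, and self-weights complete each row to $1$.

### 4.1 The Core

The *core* consists of the dissenter and a collection of *classes*. The dissenter starts at $1$ and speaks. All class members start at $m$ and are silent.

The *spine* classes are $Z_2,\dots,Z_J$, with $|Z_j|=K^j$. The dissenter is the parent of every agent of $Z_2$. Every other class has a parent class $K$ times smaller: each member has one parent there, and each parent has $K$ children in the class. The parent class of $Z_j$ is $Z_{j-1}$. Parent edges have weight $w$.

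The *plain* network has no other classes. For the *refined* network put
$$q=\lfloor\log_K(w/\beta)\rfloor,\qquad R=\Bigl\lceil \tfrac1w\ln\tfrac1{\beta\tau}\Bigr\rceil+1,\qquad d=q+8+\lceil\log_K(10R)\rceil .$$
Each $Z_j$ with $j\ge2d$ receives two *side chains*. A side chain is a line of classes descending from $Z_{j-d}$, of sizes $K^{j-d+1},\dots,K^{j-q}$. Its last class is a *holder class*. Each agent of $Z_j$ has one neighbour in each of its two holder classes, and each holder has $K^q$ neighbours in $Z_j$. These edges have weight $\beta$.

Finally, each class is partitioned into cliques with edge weight $\beta$. The cliques have size $K^{q+2}$ in holder classes and $K^2$ elsewhere.

### 4.2 Timers

Split each class into blocks of $K^2/2$ agents. For each block and each sign $\pm$, add the following agents.

| Agents | Number | Initial opinion | Initial state |
|---|---|---|---|
| anchors | $K$ | $m\pm1.25\tau$ | speaking |
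| alarms | $K$ | $m$ | silent |
| bases | $5K$ | $m\pm b$ | speaking |

Each alarm is joined, with weight $w$, to all $2K$ anchors of its block and to the $5K$ bases of its own block and sign. Each block member is joined to two anchors of each sign, so that every anchor has $K$ neighbours in the block. These last edges have weight $\alpha$, where $\alpha=\beta$ on the spine and $\alpha=w$ on side chains.

Each class has an *expiry time* $T$, which determines
$$b=\frac{7\tau}{2+5\theta^{T-2}},\qquad\theta=1-7Kw .$$
We only use $T\ge3$ large enough that $b\ge3.4\tau$. We allow $T=\infty$, which gives $b=3.5\tau$, and then call the timer *unset*.

Since $K^q\beta\le w$, the edge weights at each agent sum to at most $2K^2w<1/2$. There are $28/K$ timer agents per class member, so the core contains more than 99% of all agents. Items 1–3 of Theorem 2 hold.

### 4.3 Admitting the Classes

A class *enters* when it first speaks. It is *waiting* before that and *active* from then on. The dissenter is active from the start. No timer will expire before the parent class has entered, and that of $Z_j$ will not expire before its holder classes have entered. We maintain the invariant

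> $(*)$ The active opinions exceed $9\tau$ and lie in an interval of length $10\tau$.

**Lemma 1 (Timers).** As long as $(*)$ holds, all members of a class have the same opinion and silence state, and:

1. a class with expiry time $T$ is silent at all times $t\le T$;
2. its anchors speak exactly at the times $t<T$, and then hold their initial opinions;
3. active agents keep speaking and hear only active agents.

Between entries, the active agents thus follow a connected symmetric DeGroot model with positive diagonal. Their mean is conserved, their range does not expand, and they converge to their mean unless another class enters. So $(*)$ needs checking only at entries.

Changing an expiry time from $\infty$ to $T$ does not alter the core up to time $T$. We may therefore start with all timers unset and set them one at a time. Below, $H$ is the current mean of the active opinions.

**Lemma 2 (Plain Step).** Let $X$ be a waiting class whose only active neighbours are its parents. Put $\kappa=\min\{2\tau,5\alpha/w\}$ and assume $H-\kappa>9\tau$. The timer of $X$ can be set so that $X$ enters and all active opinions then lie in $[H-\kappa,H+\kappa]$.

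On the spine, a plain step costs $O(\mu)$. To reduce this to $O(\beta\tau)$, we replace the anchors by speakers only a few tolerance radii away. The holders play this role, and the side chains place them about $3\tau$ and $6\tau$ below the spine.

**Lemma 3 (Refined Step).** Let $\beta\le K^{-7}$, $\tau\le1/100$ and $j\ge2d$. Suppose that $Z_{j-1}$ is active, that $Z_j$ and its side chains are waiting, and that $H\ge0.9$. Their timers can be set so that they all enter, $(*)$ is preserved, and the new mean is at least $H-K^6\beta\tau$.

## 5 Conclusions and Related Work

Without memory, silence can give one agent an audience exponential in $1/(\beta\tau)$. On symmetric networks with self-weights bounded below, it can give no more. With memory, the audience of a five-agent group is unbounded.

*Future Work.* Our construction uses tuned initial opinions and an initially silent majority. We do not know whether the same reach is possible when everyone speaks at first, or when all agents but the dissenter start in exact agreement. The upper bound covers both cases.

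*Related Work.* The closest work is [2], which supplies the models and the eight-agent example. We know of no earlier asymptotic bound, in either direction, on minority influence in these models.

Gaisbauer, Olbrich and Banisch [6] find conditions under which a cohesive minority dominates public expression, and Ross et al. [10] simulate the effect of bots on the opinion climate. Opinions are fixed in both works. Charalambous [4] combines silence with opinion change in temporary groups and finds a shift toward the majority, under a different, stochastic speaking rule.

Our question is an analogue of the dynamic monopoly problem for majority voting. There, Berger [3] showed that a set of constant size can take over arbitrarily large graphs. For fixed $\beta,\tau,\sigma$, Corollary 1 excludes this in symmetric $\mathrm{SOM}^-$ models.

Standard results on time-varying averaging assume balanced influence across cuts [8], which fails when an agent listens without being heard. Amir et al. [1] limit the reach of bots by modifying the DeGroot rule, on graphs of restricted growth. Theorem 1 needs no growth assumption. The general idea of programming an averaging system through its state-dependent links appears in Chazelle's work on influence systems [11].

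## A Appendix

### A.1 Proof of Theorem 1

Put
$$\varepsilon=\sigma^2/32,\qquad \rho=\varepsilon/\sigma,\qquad \Gamma=\varepsilon^{1-1/\sigma},\qquad \delta=\frac{2}{\lambda\beta\tau}=\varepsilon^{1+1/\sigma}.$$
Split $f_i=e^{\lambda x_i}$ into its voiced part $v_i=s_if_i$ and its silent part $u_i=(1-s_i)f_i$. Write $\langle y\rangle=\sum_i\pi_iy_i$ and $(Qy)_i=y_i+\sum_{j\in N_i}a_{ij}y_j$. Reversibility gives $\langle Qy\rangle\le2\langle y\rangle$ for $y\ge0$.

**Step 1: one update.** The opinion $x_i(t+1)$ is the mean of a random variable $X$ that equals $x_j(t)$ with probability $a_{ij}s_j(t)$ for $j\in N_i$, and $x_i(t)$ with the remaining probability. Let $g_i(t)=\mathbb Ee^{\lambda X}$. Then $f(t+1)\le g(t)$ by Jensen's inequality, and $\sigma f(t)\le g(t)\le u(t)+Qv(t)$.

We need three refinements. Quantities without a time argument are taken at time $t$:
$$f_i(t+1)\le\delta g_i\qquad\text{if }s_i(t+1)=0,\tag{1}$$
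$$f_i(t+1)\le\Gamma f_i+\varepsilon\sum_{j\in N_i}a_{ij}v_j,\tag{2}$$
$$g_i-f_i(t+1)\ge\sigma\sum_{j\in N_i}a_{ij}s_j\bigl(\sqrt{f_i}-\sqrt{f_j}\bigr)^2.\tag{3}$$

For (1), agent $i$ must hear some $j$ with $|x_i-x_j|>\tau$. Both values have probability at least $\beta$, so $\mathbb E|X-\mathbb EX|\ge\beta\tau$. Since $e^y\ge y^+$,
$$g_i/f_i(t+1)=\mathbb Ee^{\lambda(X-\mathbb EX)}\ge\tfrac\lambda2\,\mathbb E|X-\mathbb EX|\ge1/\delta .$$

For (2), write $x_i(t+1)=\sigma x_i+(1-\sigma)\hat x$. Jensen's inequality gives $(1-\sigma)e^{\lambda\hat x}\le g_i-\sigma f_i$. As $\Gamma^\sigma\varepsilon^{1-\sigma}=1$, the weighted AM–GM inequality yields
$$f_i(t+1)=(\Gamma f_i)^\sigma(\varepsilon e^{\lambda\hat x})^{1-\sigma}\le\sigma\Gamma f_i+\varepsilon(g_i-\sigma f_i).$$
Now use $g_i\le f_i+\sum_{j\in N_i}a_{ij}v_j$ and $\varepsilon\le\Gamma$.

For (3), move probability $\sigma a_{ij}s_j$ from each of $x_i$ and $x_j$ to their midpoint, for every $j\in N_i$. This is possible because $a_{ii}\ge\sigma$. It preserves $\mathbb EX$ and lowers $\mathbb Ee^{\lambda X}$ by the right side of (3). Apply Jensen's inequality to the new distribution.

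**Step 2: the balance of the speakers.** Define the loss
$$\ell_i(t)=s_i(t)\bigl(g_i(t)-v_i(t+1)\bigr)\ge0,$$
and put $P(t)=\langle v(t)\rangle$ and $L(t)=\langle\ell(t)\rangle$. Say that $i$ *returns* at time $t\ge1$ if $s_i(t-1)=0$ and $s_i(t)=1$. Let $E(t)$ be the sum of $\pi_if_i(t)$ over these agents.

By reversibility, $\sum_i\pi_is_i(t)g_i(t)=P(t)$. Hence
$$P(t+1)=P(t)-L(t)+E(t+1),\qquad L(t)\le P(t).\tag{4}$$
Also $\sigma v(t)\le\ell(t)+v(t+1)$. Iterating gives, for $1\le r\le t$,
$$v(t-r)\le\sigma^{-r}\Bigl(v(t)+\sum_{k=1}^r\ell(t-k)\Bigr).\tag{5}$$

**Step 3: losses pay for returns.** By (1), $u(t+1)\le\delta(u(t)+Qv(t))$, so
$$u(t)\le\delta^tu(0)+\sum_{r=1}^t\delta^r\,Qv(t-r).\tag{6}$$
Let $i$ return at time $t$. Apply (2) and (6) at time $t-1$, and note that $\Gamma\delta^r\le\varepsilon^{r+1}$ for $r\ge1$. This gives
$$f_i(t)\le\Gamma\delta^{t-1}u_i(0)+\sum_{r=1}^t\varepsilon^r\,(Qv(t-r))_i .$$
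Substituting (5) and using $\rho\le1/2$,
$$f_i(t)\le\Gamma\delta^{t-1}u_i(0)+2\rho\,(Qv(t))_i+2\sum_{k=1}^t\rho^k(Q\ell(t-k))_i .$$

Agent $i$ speaks at time $t$, so $\ell_i(t)\ge g_i(t)-f_i(t+1)$. Combining (3) with $f_j\le2f_i+2(\sqrt{f_i}-\sqrt{f_j})^2$ gives
$$(Qv(t))_i\le3f_i(t)+2\ell_i(t)/\sigma .$$
Since $6\rho\le1/2$, the term $6\rho f_i(t)$ can be absorbed on the left. Summing over the returning agents and using $8\rho/\sigma=1/4$,
$$E(t)\le2\Gamma\delta^{t-1}\langle u(0)\rangle+\tfrac14L(t)+8\sum_{k=1}^t\rho^kL(t-k).$$
As $8\sum_{k\ge1}\rho^k\le16\rho\le1/4$, for every $T$ we have
$$\sum_{t=1}^TE(t)\le4\Gamma\langle u(0)\rangle+\frac12\sum_{t=0}^TL(t).$$

**Step 4: conclusion.** Summing (4) now gives
$$P(T)\le P(0)+4\Gamma\langle u(0)\rangle+\tfrac12P(T),$$
so $P(T)\le8\Gamma\langle f(0)\rangle$ for all $T$. By (6) and $\delta\Gamma=\varepsilon^2$,
$$\langle u(T)\rangle\le(1+32\delta\Gamma)\langle f(0)\rangle\le2\langle f(0)\rangle .$$
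Thus $\langle f(T)\rangle\le10\Gamma\langle f(0)\rangle\le C_\sigma\langle f(0)\rangle$. ∎

### A.2 Proof of Corollary 1

Theorem 1 gives $\frac12e^{\lambda y}\le C_\sigma(e^{\lambda a}+pe^\lambda)\le2C_\sigma\max\{e^{\lambda a},pe^\lambda\}$. Take logarithms and use $\ln(4C_\sigma)/\lambda\le\beta\tau$. ∎

### A.3 Proof of Lemma 1

We prove all assertions together by induction on time. Members of a class have the same numbers of neighbours in each class and among the anchors of each sign, with the same weights. They therefore evolve identically.

*The class before expiry.* At a time $t<T$, a member hears four anchors and $k\le3$ active agents, namely its parent and possibly holders.

If $k=0$, it has only ever heard anchors. Its opinion is then $m$, and it is near none of them.

If $k\ge1$, its speakers form three groups of sizes $2,2,k$. Their opinions are $2.25\tau$, $4.75\tau$ and more than $9\tau$. The member can be near agents of only one group, and $\max\{2,k\}<(4+k)/2$. In both cases it is silent at time $t+1$.

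*The timer.* The two signs are mirror images about $m$, so consider the plus sign. Anchors and bases hear nobody until the alarms speak. Until then they speak and do not move. An alarm's offset $y$ from $m$ satisfies $y(t+1)=\theta y(t)+5Kwb$ with $y(0)=0$, so
$$b-y(t)=b\,(2+5\theta^t)/7.$$
This is decreasing in $t$ and equals $\tau$ at $t=T-2$. Bases make up $5/7$ of an alarm's speakers, so the alarms first speak at time $T-1$.

From time $T-1$ on, the offsets of alarms and bases lie in $[b-\tau,b]$. For the alarms at times $T-1$ and $T$, this follows from the formula. Every other update averages alarms and bases only. Hence they stay near each other and keep speaking.

The alarms are thus at least $2.4\tau$ from $m$. While the block is silent, an anchor hears only alarms and moves toward $m$. It remains at least $1.15\tau$ from all of them, so it is silent from time $T$ on.

Once the block speaks, an anchor hears three groups of $K$ agents: minus alarms, plus alarms and block members. These groups are pairwise more than $2\tau$ apart, because alarms are at most $7\tau$ and the block is above $9\tau$. The anchor stays silent whatever its own opinion.

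*Active classes.* A class has at most three child classes. A member of a non-holder class has at most $3K+7$ neighbours outside its clique, and a holder has $K^q+5$. In both cases its clique-mates are a majority of its neighbours. They share its opinion, so an active class keeps speaking.

*The dissenter.* She hears nobody until $Z_2$ enters. That class enters only after coming within $\tau$ of her, so their difference $e$ satisfies $|e|\le\tau$ at entry. Afterwards $(*)$ gives
$$|e(t+1)|\le\bigl(1-(K^2+1)w\bigr)|e(t)|+3Kw\cdot10\tau\le\tau .$$
So she keeps speaking too. ∎

### A.4 Proof of Lemma 2

With the timer unset, the active opinions converge to $H$. The opinion of $X$ converges to
$$z_\infty=\frac{wH+4\alpha m}{w+4\alpha}\in[H-4\alpha/w,\ H).$$
Choose $T$ so late that, at time $T$, the active opinions are within $\kappa/5$ of $H$ and $X$ is within $\kappa/5$ of $z_\infty$.

From time $T$ until it enters, $X$ hears only its parents and moves toward them. It stays in $[H-4\alpha/w-\kappa/5,\ H+\kappa/5]$. If it never entered, it would converge to $H$ and so come within $\tau$ of its parents, a contradiction.

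It enters one step after being within $\tau$ of its parents, so its entry opinion is also at least $H-\tau-\kappa/5$. One of these two lower bounds is at least $H-\kappa$. Since $2\kappa\le4\tau$, the invariant $(*)$ is preserved. ∎

### A.5 Proof of Lemma 3

The two side chains contain at most $3K^{j-q}$ agents in total. Put $\gamma=30K^{1-q}\tau$. By the definition of $q$,
$$30K\beta\tau/w\le\gamma\le30K^2\beta\tau/w\le\tau/1000.\tag{7}$$
Call the last three classes of the first chain and the last six of the second *fast*.

**Step 1: the other side classes.** Admit these by Lemma 2. Each enters within $2\tau$ of the current mean, and at least $K^{j-1}$ agents are active. The resulting mean $H'$ therefore satisfies $H'\ge H-\gamma$.

Define the *depth* of an opinion $x$ as $H'-x$. Wait until a time $t_0$ at which all active depths lie in $[-\beta\tau,\beta\tau]$ and $Z_j$ has positive depth. Such a time exists by the limits in A.4.

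**Step 2: the schedule.** Admit the nine fast classes in order, first chain first. The first timer expires at $t_0$, and each later one expires when the preceding fast class enters.

A fast class has anchor weight $w$, so up to expiry its opinion is at most $(1+4m)/5<1/4$. It then moves toward its parents and enters at most $\tau$ below their previous opinion. Hence, until $Z_j$ enters,
$$\text{all active depths lie in }[-\beta\tau,\ 9\tau+\beta\tau].\tag{8}$$
In particular, $(*)$ holds and all active opinions exceed $3/4$.

**Step 3: the end of a chain barely moves.** Put $\eta=0.003\tau$. Let $X$ be the last active class of a chain at a time $t_1\ge t_0$. We claim that $X$ stays within $\eta$ of its opinion at $t_1$ up to time $t_0+10R$, or up to the entry of its child class or of $Z_j$ if that is earlier.

During this period, the sum of the active opinions in the chain changes only through its $K^{j-d+1}$ edges to $Z_{j-d}$. Since $|X|\ge K^{j-q-6}$, the sum changes by at most
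$$10\tau\cdot10R\cdot K^{j-d+1}\le10\tau K^{j-q-7}\le10\tau|X|/K .$$
The earlier classes of the chain have fewer than $2|X|/K$ members, and each moves by at most $10\tau$, by (8). So $X$ moves by at most $30\tau/K=\eta$.

**Step 4: each fast class adds about $\tau$ to the depth.** We show by induction that each fast class enters within $R$ steps of its expiry time $T$. This keeps all nine entries within $[t_0,t_0+9R]$, where Step 3 applies.

Let $e$ be the opinion of the parent class at its own entry, or at $t_0$ if it is not fast. Let $p(t)$ be the parents' opinion and $z(t)$ that of the class. While the class waits after $T$, we have $z(t+1)=(1-w)z(t)+wp(t)$ and $|p(t)-e|\le\eta$. With $\xi(s)=(1-w)^s(e-z(T))$, it follows that
$$|e-z(T+s)-\xi(s)|\le\eta,\qquad|p(T+s)-z(T+s)-\xi(s)|\le2\eta .$$

Here $\xi(0)>1/2$ and $0<\xi(R-1)\le\beta\tau$. So the first $s$ with $|p(T+s)-z(T+s)|\le\tau$ satisfies $1\le s\le R-1$. For this $s$ we have $\xi(s-1)>\tau-2\eta$ and $\xi(s)\le\tau+2\eta$. The class enters at time $T+s+1\le T+R$, with
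$$0.99\tau\le(1-w)^2(\tau-2\eta)-\eta\le e-z(T+s+1)\le\tau+3\eta\le1.01\tau .$$

Add these gaps along each chain and apply Step 3 once more. After entering, the holder classes have depths within $0.07\tau$ of $3\tau$ and $6\tau$ respectively. This lasts up to time $t_0+10R$, provided $Z_j$ stays silent.

**Step 5: the spine stays high.** Consider $\sum_i(D_i-\beta\tau)^+$, where $D_i$ ranges over the active depths. This sum is zero at $t_0$. By convexity, it does not increase under symmetric averaging. The fast entries add at most $10\tau\cdot3K^{j-q}=\gamma K^{j-1}$ to it. So until $Z_j$ enters, the depth of $Z_{j-1}$ is at most $\beta\tau+\gamma\le2\gamma$.

**Step 6: admitting $Z_j$.** Let its timer expire at the time $T\le t_0+9R$ when the second holder class enters. From then on, a waiting member hears exactly its parent and two holders. By Steps 4 and 5, these three opinions are pairwise more than $2\tau$ apart up to time $T+R$. Hence $Z_j$ is silent up to that time.

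Until it enters, its depth $D$ satisfies, by (7), (8) and Step 5,
$$D(t+1)\le(1-w-2\beta)D(t)+2w\gamma+20\beta\tau\le(1-w-2\beta)D(t)+3w\gamma .$$
Therefore $D(T+s)\le(1-w)^s+3\gamma$, which is at most $4\gamma$ for $s\ge R$. Also $D\ge-\beta\tau$, because $Z_j$ has heard no smaller depth since $t_0$.

The class does enter. Otherwise the active opinions would converge to their mean, $Z_j$ would converge to the same value, and it would become near all three speakers. Its entry depth lies in $[-\beta\tau,4\gamma]$, so $(*)$ persists.

The active depths summed to zero at $t_0$. They now sum to at most $\gamma K^{j-1}+4\gamma K^j$, over at least $K^j$ agents. The new mean is thus at least $H'-5\gamma\ge H-6\gamma\ge H-K^6\beta\tau$. ∎

### A.6 Proofs of Theorem 2 and Corollary 2

Take $J=\max\{2,\lceil\log_KN\rceil\}=O(\ln N)$.

In the plain network, admit $Z_2,\dots,Z_J$ by Lemma 2. Each step has $\kappa\le5\mu/w$, so the total loss is at most $5J\mu/w=O(\mu\ln N)$. If this bound is at most $1/20$, then $H-\kappa\ge0.95>9\tau$ at every step, as the lemma requires. This network has degrees at most $2K^2$ and edge weights in $\{\beta,w\}$.

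If $\beta>K^{-7}$ or $\tau>1/100$, then $\mu\le K^7\beta\tau$. The plain network then also has loss $O(\beta\tau\ln N)$.

Otherwise the refined network is available. Use Lemma 2 for $j<2d$ and Lemma 3 for $j\ge2d$. Since $d=O(\ln(1/\mu))$, the total loss is at most
$$10d\mu/w+JK^6\beta\tau=O\bigl(\mu\ln(1/\mu)+\beta\tau\ln N\bigr).$$
If this bound is at most $1/20$, the hypotheses of both lemmas hold at every step.

For a large enough absolute $C$, one of the two networks therefore has loss at most $\Delta$. After the last entry, the whole core speaks forever and converges to its mean, which is at least $1-\Delta$. This proves Theorem 2.

For the lower bound in Corollary 2, take $N=\exp(1/(40C\beta\tau))$. If $\beta_*$ is small enough, then $N\ge2$ and $C\mu\ln(1/\mu)\le1/40$. So $\Delta\le1/20$, and Theorem 2 applies.

For the upper bound, apply Corollary 1 with $\sigma=1/2$, $a=0.7$, $y=0.9$ and $p=1/n$. Here $C_{1/2}=2^{22}$ and $0.7+\beta\tau<0.9$. It follows that $2^{-22}\beta\tau\ln n\le0.1+\beta\tau\le1$. ∎

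### A.7 Proof of Proposition 1

The five initial opinions in the clique are pairwise more than $2\tau$ apart. While they remain the public opinions, each clique member is near at most one of its four clique-mates. The member joined to $G$ is near at most two of its five neighbours. By induction, all five are silent from time $1$ on, and their public opinions never change.

Let $h$ be the agent of $G$ joined to the clique. Suppose that all agents of $G$ have spoken at all times up to $t$. For $r\le t$, their opinions obey
$$x(r+1)=Wx(r)+\beta\tau\,\mathbf e_h,$$
where $W$ is the nonnegative matrix of weights within $G$. Since $x(0)=0$, induction gives $x(t+1)\ge x(t)$.

Take an edge $ij$ of $G$ with $x_i(t)>x_j(t)$, and let $U=\{k\in G:x_k(t)\ge x_i(t)\}$. Exchanges inside $U$ cancel, and every edge from $U$ to the rest of $G$ lowers the sum over $U$. Hence
$$0\le\sum_{k\in U}\bigl(x_k(t+1)-x_k(t)\bigr)\le\beta\tau-a_{ij}\bigl(x_i(t)-x_j(t)\bigr),$$
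so $x_i(t)-x_j(t)\le\tau$. Every agent of $G$ is therefore near all its neighbours in $G$. These are at least half of its neighbours, so it speaks at time $t+1$.

The opinions in $G$ thus increase to a fixed point in $[0,1]^G$. At this fixed point, every neighbour in $G$ of an agent with the least opinion has that opinion too. By connectivity the limit is constant, and the equation at $h$ forces it to be $1$. ∎
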